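# Neyman–Pearson Classification of Streaming Data Under Limited Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory is needed to classify a stream of $S$ observations with a fixed false-alarm probability and an exponentially small miss probability. The classifier has $M$ memory states and a time-varying update rule. Equivalently, it is a chain of agents that relay $M$-valued messages. We show that the optimal error exponent vanishes if, and only if, $M/\log S\to0$, and that it attains the value in Stein's lemma if, and only if, $M/\log S\to\infty$. This settles the Neyman–Pearson problem for long tandems left open by Tay, Tsitsiklis and Win. For binary observations, we find the exponent exactly as a function of $M/\log S$. It is attained by a counter that needs only a trained score with a two-sided margin.

**Keywords:** Learning with finite memory, Neyman–Pearson classification, social learning, error exponent, non-asymptotic analysis

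## 1. Introduction

Many classification tasks involve a stream of observations that share one label. Examples include monitoring a device for faults and pooling the opinions of a group of agents. The *social machine learning* framework [1, 2] addresses such tasks in two phases. In the *training* phase, a score is learned from labeled data. In the *prediction* phase, the scores of the incoming observations are accumulated.

Hu, Bordignon, Kayaalp and Sayed [1] identified the property that makes this work. A score whose convex risk beats that of random guessing acquires, after centering, a *two-sided margin*: its mean is positive under one class and negative under the other. The accumulated score then drifts in the correct direction under both classes, and the error decays exponentially in the number of observations $S$.

This conclusion requires the running sum to be stored, or relayed, accurately. Suppose instead that only one of $M$ symbols can be carried from one observation to the next. Can the error still decay exponentially? How large must $M$ be for the constraint to cost nothing in the exponent? We answer both questions under the Neyman–Pearson criterion, which fixes the false-alarm probability and minimizes the miss probability.

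Both answers are governed by the ratio $M/\log S$. The exponent rises from zero to the Kullback–Leibler (KL) divergence as this ratio goes from zero to infinity. Under mild moment conditions, every fixed $M\ge5$ gives an optimal miss probability of $\exp\{-S/(\log S)^{1+o(1)}\}$. Our construction gives the two sides of the margin of [1] separate roles: one keeps a counter inside a short window, and the other produces the exponent. Our converse applies to all randomized, time-varying rules, including those that know the distributions.

***Related works.*** Learning with finite memory goes back to Cover and Hellman. With bounded likelihood ratios, time-invariant rules have an error floor [6], whereas time-varying rules with three or four states are consistent [7, 8]. The finite-sample problem was formulated in [9], and the area is surveyed in [10].

The closest work is by Tay, Tsitsiklis and Win [4]. For one-bit messages, they proved that the *Bayesian* error of a tandem decays subexponentially. That result does not constrain the miss probability when the false-alarm probability is a constant. For this criterion, subexponential decay was established for myopic rules, and general rules were left open [4, 5]. To the best of our knowledge, neither the decay rate nor the memory needed for a positive exponent was known. Kanoria and Montanari [11] studied the Bayesian error on trees. Work on the coin problem [12, 13] concerns the smallest bias that can be detected with constant error. Tests built from trained classifiers, without a memory constraint, are analyzed in [1, 14].

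We borrow several ideas from this literature. Our counter extends Page's CUSUM [15], and our five-state rule uses read-once AND/OR amplification as in [12]. Following acceptance probabilities through the layers of a program is also the starting point of the lower bound in [13]. The new ingredients are the ratchet and pausing ceiling in (7)–(8), and the potential function of Appendix B.

*Notation:* Boldface letters denote random variables, and logarithms are natural. The KL divergence is $D(\cdot\|\cdot)$, and $\mathrm{kl}(p,q)$ is its value for two Bernoulli laws. For $\alpha>1$, the Rényi divergence is $D_\alpha(P\|Q)\triangleq\frac1{\alpha-1}\log\mathbb E_Q(dP/dQ)^\alpha$. In asymptotic statements, $S\to\infty$, the memory $M$ may depend on $S$, and the distributions and false-alarm level are fixed.

## 2. The limited-memory classification strategy

The features $\boldsymbol h_1,\dots,\boldsymbol h_S$ are i.i.d. with law $P$ under class $+1$ and law $Q$ under class $-1$. We write $\ell\triangleq\log(dP/dQ)$.

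**Assumption 1 (Likelihood models).** The laws $P\ne Q$ are mutually absolutely continuous, and $D(P\|Q)<\infty$.

An *$M$-state rule* maintains a state $\boldsymbol m_i\in\{1,\dots,M\}$. The initial state is independent of the class and the data, and

$$\boldsymbol m_i\sim K_i(\,\cdot\mid \boldsymbol m_{i-1},\boldsymbol h_i),\qquad i=1,\dots,S, \tag{1}$$

for arbitrary Markov kernels $K_i$. The decision is a possibly randomized function of $\boldsymbol m_S$. As in [4, 7, 9], the kernels may depend on $S$, and neither they nor the clock count as memory. In a tandem network, $K_i$ is the rule of agent $i$ and $\boldsymbol m_i$ is its message.

Fix $\varepsilon\in(0,1)$. The quantity of interest is

$$\mathsf E(S,M)\triangleq\sup\big\{-\log \mathbb P_Q(\text{decide}+1)\;:\;\mathbb P_P(\text{decide}-1)\le\varepsilon\big\}, \tag{2}$$

where the supremum is over $M$-state rules. It is non-decreasing in $S$ and $M$. Stein's lemma [3] states that, over unconstrained tests, the supremum equals $SD(P\|Q)+o(S)$ for every $\varepsilon\in(0,1)$.

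### 2.1. Training phase

We first recall the mechanism of [1, 2], using held-out data for the centering. Let $f$ be a trained model with $|f|\le\beta$. Let $\Phi$ be a convex, non-increasing, $L_\Phi$-Lipschitz loss, and suppose that

$$R(f)\triangleq\tfrac12\mathbb E_P\Phi(f)+\tfrac12\mathbb E_Q\Phi(-f)\le\Phi(0)-2L_\Phi\delta$$

for some $\delta>0$. Jensen's inequality gives $R(f)\ge\Phi\big(\frac12(\mathbb E_Pf-\mathbb E_Qf)\big)$, and hence $\frac12(\mathbb E_Pf-\mathbb E_Qf)\ge2\delta$.

Let $c$ be $f$ minus its average over $N$ fresh samples from $(P+Q)/2$. By Hoeffding's inequality, with probability at least $1-2e^{-N\delta^2/(2\beta^2)}$ this score satisfies the *$\delta$-margin condition*

$$|c|\le2\beta,\qquad \mathbb E_Pc\ge\delta,\qquad\mathbb E_Qc\le-\delta. \tag{3}$$

A counter needs integer inputs. Given $h$, draw $\boldsymbol z\in\{0,1\}$ with mean $\frac12+\frac{c(h)}{4\beta}$. With $\mu\triangleq\delta/(2\beta)$, condition (3) yields

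$$\mathbb E_P\boldsymbol z\ge\frac{1+\mu}2,\qquad \mathbb E_Q\boldsymbol z\le\frac{1-\mu}2. \tag{4}$$

More generally, we allow any score with a margin in the following sense.

**Assumption 2 (Two-sided margin).** The score $\boldsymbol z$ is a bounded, integer-valued and possibly randomized function of the feature. There are centers $u<v$ and scales $\theta,\eta>0$ such that

$$\mathbb E_Pe^{-\theta(\boldsymbol z-v)}\le1,\qquad \mathbb E_Qe^{\eta(\boldsymbol z-u)}\le1. \tag{5}$$

Thus, under each class, a centered version of the score has exponential risk no larger than that of the zero score. Differentiating at zero shows that suitable scales exist whenever $\mathbb E_Q\boldsymbol z<u<v<\mathbb E_P\boldsymbol z$.

### 2.2. Prediction phase

Let $\boldsymbol z_i$ be the score of $\boldsymbol h_i$, and set

$$d\triangleq v-u,\qquad k\triangleq M-2,\qquad T\triangleq\Big\lceil\frac1d\max\Big\{k,\;1+\frac1\theta\log\frac S\varepsilon\Big\}\Big\rceil. \tag{6}$$

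The rule uses a deterministic *ceiling*, which climbs by $k$ and then pauses in each period of length $T$:

$$\bar x_i\triangleq jk+\min\{k,\lfloor d\tau\rfloor\},\qquad i=jT+\tau,\quad0\le\tau<T. \tag{7}$$

The centered increments are the integers $\boldsymbol y_i\triangleq \boldsymbol z_i-\lfloor ui\rfloor+\lfloor u(i-1)\rfloor$. Starting from $\boldsymbol x_0=0$, the counter evolves as

$$\boldsymbol x_i=\min\Big\{\bar x_i,\;\max\big\{\boldsymbol x_{i-1}+\boldsymbol y_i,\;k\lfloor \boldsymbol x_{i-1}/k\rfloor\big\}\Big\}. \tag{8}$$

The inner maximum acts as a *ratchet*: the counter never falls below a multiple of $k$ that it has reached. The rule raises an alarm and decides $-1$ if $\boldsymbol x_i<\bar x_i-k$ for some $i\le S$. Otherwise it decides $+1$. It stores either $\bar x_i-\boldsymbol x_i\in\{0,\dots,k\}$ or the alarm, so it has $M$ states.

## 3. Achievable performance of the strategy

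Under class $+1$, each pause lets the counter catch up with the ceiling. Under class $-1$, avoiding the alarm requires one unlikely climb of height $k$ per period. The next result quantifies both effects.

**Theorem 1 (Error probabilities of the counter).** *Let Assumption 2 hold and put $\zeta\triangleq1+\sup \boldsymbol z-u$. If $k>\zeta$ and $S\ge T$, then rule (8) has false-alarm probability at most $\varepsilon$, and*

$$-\log\mathbb P_Q(\mathrm{decide}+1)\ge\big(\lfloor S/T\rfloor-1\big)\big(\eta(k-\zeta-1)-\log3T\big). \tag{9}$$

*Consequently, if $M/\log\log S\to\infty$, then*

$$\mathsf E(S,M)\ge(1-o(1))\,S\,\eta(v-u)\min\Big\{1,\frac{\theta M}{\log S}\Big\}. \tag{10}$$

*Proof.* See Appendix A. ∎

Expression (10) shows how the centering trades accuracy for memory. Moving $v$ toward $\mathbb E_P\boldsymbol z$ increases the exponent $\eta(v-u)$. It also shrinks the margin under class $+1$, which forces a smaller $\theta$ and calls for more states.

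## 4. Non-asymptotic performance limits for arbitrary rules

We now bound the performance of every rule of the form (1). For $\lambda\ge0$, define

$$\Delta_\alpha(\lambda)\triangleq\inf\Big\{D_\alpha(P'\|Q)\;:\;w\le\frac{dP'}{dP}\le e^\lambda w\ \text{ for some constant }w>0\Big\}, \tag{11}$$

where $P'$ ranges over probability measures with a density with respect to $P$. This non-increasing function is the divergence that survives a bounded reweighting of $P$. Its initial value is $\Delta_\alpha(0)=D_\alpha(P\|Q)$.

**Theorem 2 (Converse for $M$-state rules).** *Let Assumption 1 hold, and let $D_\alpha(P\|Q)<\infty$ for some $\alpha>1$. Put $t_0\triangleq\alpha/(\alpha-1)$ and $A\triangleq\log(S/t_0)$. For all $S>t_0$ and $M\ge1$,*

$$\frac{\mathsf E(S,M)}S\le\frac MA\int_0^{A/M}\Delta_\alpha(\lambda)\,d\lambda+\frac1A\log\frac1{1-\varepsilon}. \tag{12}$$

*Proof.* See Appendix B. ∎

The first term is the average of $\Delta_\alpha$ over an interval of length about $(\log S)/M$. The same ratio therefore controls (10) and (12). A conditioning argument removes the Rényi condition and leads to the following characterization.

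**Theorem 3 (Memory threshold).** *Under Assumption 1, for every $\varepsilon\in(0,1)$:*

1. *$\mathsf E(S,M)/S\to0$ if, and only if, $M/\log S\to0$.*
2. *$\mathsf E(S,M)/S\to D(P\|Q)$ if, and only if, $M/\log S\to\infty$.*

*Proof.* See Appendix C. ∎

The case $M=2$ answers the question of [4, 5]. In terms of bits, the whole transition takes place at $\log_2\log S+O(1)$. Below this threshold, we can also identify the decay rate.

**Theorem 4 (Decay rate).** *Under the conditions of Theorem 2, suppose also that $D(Q\|P)<\infty$. There is a constant $C=C(P,Q,\varepsilon)$ such that, for all large $S$ and all $M$,*

$$\mathsf E(S,M)\le\frac{CMS}{\log S},\qquad \mathsf E(S,5)\ge\frac{S}{\log S\,(\log\log S)^C}. \tag{13}$$

*Moreover, $\mathsf E(S,M)=\Theta\big(S\min\{1,M/\log S\}\big)$ whenever $M/\log\log S\to\infty$.*

*Proof.* See Appendix C. ∎

These conditions hold for any two distinct laws with the same finite support, and for any two distinct non-degenerate Gaussians.

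For binary observations we obtain the exact constant. Let $P$ and $Q$ be Bernoulli with means $p$ and $q$, where $0<q<p<1$. For $\theta>0$, define

$$v(\theta)\triangleq-\frac1\theta\log(1-p+pe^{-\theta}),\qquad I(\theta)\triangleq\mathrm{kl}\big(\max\{v(\theta),q\},\,q\big). \tag{14}$$

Lemma 3 shows that $\theta I(\theta)$ has a unique maximizer $\theta^\star$. Set

$$\mathcal E_{p,q}(\kappa)\triangleq\begin{cases}\kappa\,\theta^\star I(\theta^\star),&\kappa\le1/\theta^\star,\\ I(1/\kappa),&\kappa>1/\theta^\star.\end{cases} \tag{15}$$

**Theorem 5 (Exact exponent for binary observations).** *If $M/\log\log S\to\infty$, then for every $\varepsilon\in(0,1)$,*

$$\mathsf E(S,M)=(1+o(1))\;S\;\mathcal E_{p,q}\Big(\frac M{\log S}\Big). \tag{16}$$

*Proof.* See Appendix D. ∎

The exponent is linear in the memory up to $M=(\log S)/\theta^\star$ and then rises toward $\mathrm{kl}(p,q)$. Theorem 5 also determines the best guarantee that the margin condition of [1] can provide under a memory constraint.

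**Corollary 1 (Optimal use of a $\delta$-margin).** *Let $0<\mu=\delta/(2\beta)<1$, $p=(1+\mu)/2$, $q=(1-\mu)/2$ and $M/\log\log S\to\infty$. Given a score $c$, rule (8) achieves false-alarm probability at most $\varepsilon$ and miss probability at most*

$$\exp\{-(1-o(1))\,S\,\mathcal E_{p,q}(M/\log S)\},$$

*simultaneously for all $(P,Q)$ satisfying (3). For some $(P,Q,c)$ satisfying (3), no $M$-state rule improves this exponent.*

*Proof.* Use the rounded score in (4). Parameters that satisfy (5) for Bernoulli means $p$ and $q$ still do so if the first mean increases or the second decreases, so Theorem 1 applies with the parameters of Appendix D. For optimality, take Bernoulli features with means $p$ and $q$, let $c(h)=2\beta(2h-1)$, and apply Theorem 5. ∎

## 5. Numerical illustration

We evaluate (15) for $p=3/4$ and $q=1/4$, which describes a classifier that is correct three times out of four under each class. Here $\theta^\star\approx1.45$ and $\theta^\star I(\theta^\star)\approx0.373$.

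| $M/\log S$ | 1/4 | 1/2 | 1 | 2 | 4 | $\infty$ |
|---|---|---|---|---|---|---|
| Limiting exponent | 0.093 | 0.186 | 0.342 | 0.445 | 0.497 | 0.549 |

Asymptotically, $4\log S$ states retain about 90% of the unconstrained exponent. Storing the exact count of positive decisions takes $S+1$ states.

## 6. Concluding remarks

Exponentially reliable Neyman–Pearson classification of a stream requires on the order of $\log S$ memory states, and any faster growth recovers Stein's exponent. For binary observations, a counter driven by a centered score is optimal to first order whenever $M\gg\log\log S$.

Some finer questions remain. For general observations and $M=\kappa\log S$, we have shown that the exponent lies strictly between $0$ and $D(P\|Q)$, but we have not found its value. For fixed $M\ge5$, the bounds in (13) differ by a power of $\log\log S$. For $M\le4$, we have proved only the converse.

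## Appendix A. Proof of Theorem 1

For the analysis, let recursion (8) run forever, regardless of alarms. The ceiling is non-decreasing, so $\lfloor \boldsymbol x_i/k\rfloor$ is non-decreasing. For all $r<s$,

$$\Big|\sum_{i=r+1}^s\boldsymbol y_i-\sum_{i=r+1}^s(\boldsymbol z_i-u)\Big|<1. \tag{A.1}$$

We use Ville's inequality: a non-negative supermartingale starting at $1$ ever reaches $e^b$ with probability at most $e^{-b}$.

*False alarms.* Define $\varphi(x)\triangleq x+(dT-k)\lfloor x/k\rfloor$. Since $dT\ge k$, this function is increasing. It satisfies $\varphi(x-k)=\varphi(x)-dT$, and (7) gives

$$\varphi(\bar x_i)>di-1,\qquad\varphi(\bar x_i-1)\le di-1.$$

Suppose that an alarm occurs at time $s$. Then $\boldsymbol x_s\le\bar x_s-1-k$, so $\varphi(\boldsymbol x_s)\le ds-1-dT$. Let $r<s$ be the last time with $\boldsymbol x_r=\bar x_r$, which exists because $\boldsymbol x_0=\bar x_0$. For $r<i\le s$ the ceiling is inactive, so $\boldsymbol x_i\ge \boldsymbol x_{i-1}+\boldsymbol y_i$. Hence

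$$\sum_{i=r+1}^s\boldsymbol y_i\le \boldsymbol x_s-\boldsymbol x_r\le\varphi(\boldsymbol x_s)-\varphi(\boldsymbol x_r)<d(s-r)-dT.$$

By (A.1), this implies $\sum_{i=r+1}^s(v-\boldsymbol z_i)>dT-1$. For fixed $r$, condition (5) and Ville's inequality bound the $P$-probability that this happens for some $s$ by $e^{-\theta(dT-1)}\le\varepsilon/S$. A union bound over $0\le r<S$ proves the claim.

*Misses.* Let $\boldsymbol\sigma_j$ be the first time with $\boldsymbol x_i\ge jk$. The counter rises by at most $\zeta<k$ in one step. Thus, when $\boldsymbol\sigma_j$ is finite, $\boldsymbol x_{\boldsymbol\sigma_j}\le jk+\zeta$ and $\boldsymbol\sigma_{j+1}>\boldsymbol\sigma_j$.

The ceiling forces $\boldsymbol\sigma_j\ge(j-1)T$. If there is no alarm at time $(j+2)T$, then $\boldsymbol\sigma_{j+1}\le(j+2)T$. Deciding $+1$ therefore requires all of the events

$$\mathcal A_j\triangleq\{\boldsymbol\sigma_{j+1}\le\boldsymbol\sigma_j+3T<\infty\},\qquad0\le j\le\lfloor S/T\rfloor-2.$$

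On $\mathcal A_j$, let $r$ be the last time in $[\boldsymbol\sigma_j,\boldsymbol\sigma_{j+1})$ with $\boldsymbol x_r\le jk+\zeta$. For $r<i\le\boldsymbol\sigma_{j+1}$ the ratchet is inactive, so $\boldsymbol x_i\le \boldsymbol x_{i-1}+\boldsymbol y_i$. By (A.1), the sum of $\boldsymbol z_i-u$ over these times exceeds $k-\zeta-1$. There are at most $3T$ values of $r-\boldsymbol\sigma_j$. Condition (5) and Ville's inequality give

$$\mathbb P_Q(\mathcal A_j\mid\text{history up to }\boldsymbol\sigma_j)\le3Te^{-\eta(k-\zeta-1)}.$$

Multiplying over $j$ proves (9).

To obtain (10), run the rule with $\min\{M,\lceil\log^2S\rceil\}$ states. Then $T=o(S)$, $\log3T=o(k)$ and $dT=(1+o(1))\max\{k,\theta^{-1}\log S\}$. Substituting into (9) completes the proof. ∎

## Appendix B. Proof of Theorem 2

Fix a rule that satisfies the constraint in (2), and let $e^{-L}$ be its miss probability. Let $a_i(m)$ and $b_i(m)$ be the probabilities, under $P$ and $Q$, that the rule decides $+1$ when started from state $m$ at time $i$. By mutual absolute continuity, they vanish together. For every $i$, some state has $a_i(m)>0$. Define the convex function

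$$F_i(t)\triangleq\max_{m:\,a_i(m)>0}\{t\log a_i(m)-\log b_i(m)\},\qquad t\ge1.$$

The pair $(a,b)=(a_i(m),b_i(m))$ of every state satisfies

$$a^t\le e^{F_i(t)}\,b. \tag{B.1}$$

Since $a\mapsto a^t$ is convex, every mixture of these pairs also satisfies (B.1).

At the final time $a_S=b_S$, so $F_S\le0$. Applying (B.1) to the initial distribution gives $L\le F_0(t)+t\log\frac1{1-\varepsilon}$. We integrate this inequality against $dt/t$ over $[t_0,S]$ and telescope:

$$LA\le\sum_{i=1}^S\int_{t_0}^S\big(F_{i-1}(t)-F_i(t)\big)\frac{dt}t+S\log\frac1{1-\varepsilon}. \tag{B.2}$$

This holds for any $t_0\in[1,S)$, with $A=\log(S/t_0)$.

Fix $i$ and a state $m$ with $a_{i-1}(m)>0$. Its *gain* is the concave function

$$g_m(t)\triangleq t\log a_{i-1}(m)-\log b_{i-1}(m)-F_i(t),$$

and $F_{i-1}-F_i=\max_mg_m$. Define

$$X(h)\triangleq\frac{\sum_{m'}K_i(m'|m,h)\,a_i(m')}{a_{i-1}(m)},\qquad Y(h)\triangleq\frac{\sum_{m'}K_i(m'|m,h)\,b_i(m')}{b_{i-1}(m)}.$$

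Conditioning on $\boldsymbol h_i$ and applying (B.1) to the mixture $K_i(\cdot|m,h)$, we get

$$\mathbb E_PX=1,\qquad\mathbb E_QY=1,\qquad e^{g_m(t)}X(h)^t\le Y(h)\quad\text{for all }h\text{ and }t\ge1. \tag{B.3}$$

The main step is to show that one state cannot have a large gain over a wide range of $t$.

**Lemma 1 (Range of a single state).** *Let $t_1\ge t_0=\alpha/(\alpha-1)$. If $g_m\ge y$ on $[t_1,e^\lambda t_1]$, then $y\le\Delta_\alpha(\lambda)$.*

*Proof.* Take $P'$ as in (11), with density $\omega\triangleq dP'/dP\in[w,e^\lambda w]$. We let $t$ depend on the observation:

$$t(h)\triangleq\frac{t_1e^\lambda w}{\omega(h)}\in[t_1,e^\lambda t_1],\qquad Z(h)\triangleq X(h)^{t(h)}.$$

By (B.3), $\mathbb E_QZ\le e^{-y}$. Since $t(h)/t_0\ge1$, Bernoulli's inequality gives

$$Z(h)^{1/t_0}\ge1+\frac{t(h)}{t_0}\big(X(h)-1\big).$$

The product $\omega(h)t(h)$ is constant and $\mathbb E_PX=1$, so $\mathbb E_{P'}Z^{1/t_0}\ge1$. Hölder's inequality with the conjugate exponents $t_0$ and $\alpha$ now yields

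$$1\le\mathbb E_Q\Big[\frac{dP'}{dQ}Z^{1/t_0}\Big]\le(\mathbb E_QZ)^{1/t_0}\,e^{D_\alpha(P'\|Q)/t_0}.$$

Thus $y\le D_\alpha(P'\|Q)$, and we take the infimum over $P'$. ∎

By concavity, the superlevel sets of $g_m$ are intervals. Lemma 1 therefore shows that $\{t\ge t_0:g_m(t)>\Delta_\alpha(\lambda)\}$ has measure at most $\lambda$ under $dt/t$. Taking the union over states, $F_{i-1}-F_i$ exceeds $\Delta_\alpha(\lambda)$ on a subset of $[t_0,S]$ of measure at most $M\lambda$. Its decreasing rearrangement at $x\in(0,A)$ is then at most $\Delta_\alpha(x/M)$, so

$$\int_{t_0}^S(F_{i-1}-F_i)\frac{dt}t\le\int_0^A\Delta_\alpha(x/M)\,dx=M\int_0^{A/M}\Delta_\alpha(\lambda)\,d\lambda.$$

Substituting into (B.2) proves (12). ∎

## Appendix C. Proof of Theorems 3 and 4

Let $\ell_r\triangleq\max\{-r,\min\{\ell,r\}\}$ be the clipped log-likelihood ratio, familiar from robust testing [16].

*Achievability in Theorem 3.* For $\eta>0$, take $\boldsymbol z=\lfloor\ell_r/\eta\rfloor$, $u=\eta^{-1}\log\mathbb E_Qe^{\eta \boldsymbol z}$ and $v=\mathbb E_P\boldsymbol z-1$. Then (5) holds for some $\theta>0$, and

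$$\eta(v-u)\ge\mathbb E_P\ell_r-\log\mathbb E_Qe^{\ell_r}-2\eta.$$

By dominated convergence, the right-hand side tends to $D(P\|Q)$ as $r\to\infty$ and $\eta\to0$.

Hence (10) gives $\liminf\mathsf E/S>0$ along any sequence on which $M/\log S$ is bounded away from zero. Together with Stein's lemma, it gives $\mathsf E/S\to D(P\|Q)$ when $M/\log S\to\infty$.

*Reduction to bounded likelihood ratios.* Let $\mathcal H_r\triangleq\{|\ell|\le r\}$, with $r$ large enough that $\ell$ is not almost surely constant on $\mathcal H_r$. Let $P_r$ and $Q_r$ be the laws conditioned on $\mathcal H_r$, and let $\pi_r\triangleq P(\mathcal H_r)$.

Put $\boldsymbol w_i=\star$ if $\boldsymbol h_i\in\mathcal H_r$, and $\boldsymbol w_i=\boldsymbol h_i$ otherwise. The KL divergence between the two laws of $\boldsymbol w_i$ is

$$\xi_r\triangleq\mathbb E_P[\ell;\,|\ell|>r]+\pi_r\log\frac{\pi_r}{Q(\mathcal H_r)}.$$

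We have $\xi_r\to0$ as $r\to\infty$, and the chain rule gives

$$D(P\|Q)=\xi_r+\pi_rD(P_r\|Q_r). \tag{C.1}$$

Fix a feasible rule and $\tau>0$. Conditioned on the sequence $\boldsymbol w$, the rule becomes an $M$-state rule for $(P_r,Q_r)$ acting on the starred positions, because the known inputs can be absorbed into its kernels. Call the sequence *good* if:

- the conditional probability of deciding $+1$ under $P$ is at least $(1-\varepsilon)/2$;
- it has at most $S'\triangleq\lfloor(\pi_r+\tau)S\rfloor$ stars;
- its log-likelihood ratio is at most $(\xi_r+\tau)S$.

Under $P$, the first condition has probability at least $(1-\varepsilon)/2$. The other two have probability tending to one, by the law of large numbers. For large $S$, good sequences therefore have $P$-probability at least $(1-\varepsilon)/4$, and $Q$-probability at least $e^{-(\xi_r+\tau)S}(1-\varepsilon)/4$. It follows that

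$$\mathsf E(S,M)\le(\xi_r+\tau)S+\mathsf E_r(S',M)+\log\frac4{1-\varepsilon}, \tag{C.2}$$

where $\mathsf E_r$ is the quantity (2) for $(P_r,Q_r)$ at level $(1+\varepsilon)/2$.

*Converse in Theorem 3.* Theorem 2 applies to $(P_r,Q_r)$ for every $\alpha>1$. For this pair, $\Delta_\alpha(\lambda)=0$ when $\lambda\ge2r$, since $P'=Q_r$ is then admissible.

If $M=o(\log S)$, we obtain $\mathsf E_r(S',M)=o(S)$. Letting $\tau\to0$ and $r\to\infty$ in (C.2) gives $\mathsf E/S\to0$.

Suppose next that $M\le\kappa\log S$ along a sequence. Fix $r$, and put $\lambda=1/(4\kappa)$ and $\rho=\min\{1,\lambda/(2r)\}$. Consider the laws $dP^{(s)}\propto e^{s\ell}dQ_r$. We have $P^{(1)}=P_r$, and $P^{(1-\rho)}$ is admissible in (11) at $\lambda$.

For large $S$, the averaging interval in (12) contains $[0,2\lambda]$, so the average is at most $\frac12(\Delta_\alpha(0)+\Delta_\alpha(\lambda))$. Letting $S\to\infty$ and then $\alpha\downarrow1$ gives

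$$\limsup\frac{\mathsf E_r(S',M)}{S'}\le\frac{D(P_r\|Q_r)+D(P^{(1-\rho)}\|Q_r)}2<D(P_r\|Q_r).$$

The last inequality holds because $\frac d{ds}D(P^{(s)}\|Q_r)=s\,\mathrm{Var}_{P^{(s)}}(\ell)>0$ for $s>0$. The gap does not depend on $\tau$, so (C.1) and (C.2) give $\limsup\mathsf E/S<D(P\|Q)$.

Applying the two strict bounds to subsequences proves the two "only if" statements. This completes the proof of Theorem 3. ∎

*Converse in Theorem 4.* By (12), it suffices to show that $\int_0^\infty\Delta_\alpha<\infty$. The law $dP'\propto e^{-\ell_r}dP$ is admissible at $\lambda=2r$. Its density with respect to $Q$ is $H/\mathbb E_QH$, where $H=e^{\ell-\ell_r}$. Since $\mathbb E_QH^\alpha\le1+e^{-\alpha r}\mathbb E_Qe^{\alpha\ell}$ and $\mathbb E_QH\ge Q(\ell\ge-r)$,

$$(\alpha-1)\Delta_\alpha(2r)\le e^{-\alpha r}\mathbb E_Qe^{\alpha\ell}-\alpha\log\big(1-Q(\ell<-r)\big).$$

Both terms are integrable at infinity, the second because $D(Q\|P)<\infty$. As $\Delta_\alpha\le D_\alpha(P\|Q)$ everywhere, the first bound in (13) follows. Combining it with (10) and Stein's lemma proves the $\Theta$ statement.

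*Five states.* Replace each feature by the bit $\mathbf 1\{\ell>0\}$, whose means under $P$ and $Q$ satisfy $0<q<p<1$. Let $n_3=\lceil\log(S/\varepsilon)\rceil$ and $b=1+\log n_3$. Let $n_1$ be the least integer with $\big(\frac{1-q}{1-p}\big)^{n_1}\ge2eb$, and let $n_2=\lceil b(1-q)^{-n_1}\rceil$. Then $n_1n_2=(\log\log S)^{O(1)}$. Build a formula on disjoint inputs in three steps.

1. Take an AND of $n_2$ ORs of $n_1$ bits. Under $P$, it equals $0$ with probability at most $n_2(1-p)^{n_1}\le1/e$. Under $Q$, it equals $1$ with probability at most $e^{-b}=1/(en_3)$.
2. Take an OR of $n_3$ copies. The two probabilities become at most $\varepsilon/S$ and $1/e$.
3. Take an AND of $n_4=\lfloor S/(n_1n_2n_3)\rfloor$ copies, and decide $+1$ if it equals $1$. The two probabilities become at most $\varepsilon$ and $e^{-n_4}$.

This formula has depth four and can be evaluated from left to right with five states. The state records the depth of the highest gate above the current input whose value is already settled, or that there is no such gate. A gate settled early has value $1$ if it is an OR and $0$ if it is an AND, and the clock identifies where each gate ends. Thus $\mathsf E(S,5)\ge n_4$, which completes the proof of Theorem 4. ∎

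## Appendix D. Proof of Theorem 5

Write $\Lambda(\eta)\triangleq\log(1-q+qe^\eta)$, and note that $\Lambda(\eta)\ge q\eta$ by Jensen's inequality. Direct maximization gives

$$I(\theta)=\sup_{\eta>0}\{\eta v(\theta)-\Lambda(\eta)\},\qquad \mathrm{kl}(\nu,p)=\sup_{\theta>0}\theta\,(v(\theta)-\nu)\quad(0<\nu<p). \tag{D.1}$$

Let $J(\theta)\triangleq\theta I(\theta)$ and $J^*(y)\triangleq\sup_{\theta>0}\{J(\theta)-y\theta\}\ge0$. We first sharpen Lemma 1 for binary features.

**Lemma 2 (Gain of a single state).** *There is a constant $C=C(p,q)$ such that, for all $t_0\ge C$ and $y\ge0$,*

$$\int_{t_0}^\infty\big(g_m(t)-y\big)_+\frac{dt}t\le J^*(y)+\frac C{t_0}.$$

*Proof.* Consider any $t\ge t_0$ with $g_m(t)>y$. By (B.3), $X(h)^t\le Y(h)\le1/\min\{q,1-q\}$. Together with $\mathbb E_PX=1$, this gives $|X(h)-1|\le C_1/t$ for both $h\in\{0,1\}$, where $C_1=C_1(p,q)$.

For $t_0\ge2C_1$, it follows that $X$ and $Y$ are positive and that $t\log X\ge t(X-1)-C_1^2/t$. The normalizations in (B.3) allow us to write

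$$X(h)=1+s(h-p),\qquad\log Y(h)=\eta h-\Lambda(\eta),$$

for real numbers $s$ and $\eta$ that do not depend on $t$. Hence $g_m(t)\le\widehat g(st)+C_1^2/t$, where

$$\widehat g(r)\triangleq\min\{rp-\Lambda(\eta),\;\eta-\Lambda(\eta)-r(1-p)\}.$$

It remains to bound the integral of $(\widehat g(st)-y)_+$ by $J^*(y)$. We may assume that $\widehat g(r)>y$ for some $r=st$.

Averaging the two terms of the minimum with weights $(1-p,p)$ gives $p\eta-\Lambda(\eta)>y$, so $\eta>0$. Averaging with weights $(1-q,q)$ gives $r(p-q)>0$, so $s>0$. Therefore $\nu\triangleq(\Lambda(\eta)+y)/\eta$ lies in $(0,p)$. The two terms cross at $r=\eta$, and

$$\begin{aligned}\int_0^\infty(\widehat g(r)-y)_+\frac{dr}r&=\int_{\eta\nu/p}^{\eta}\Big(p-\frac{\eta\nu}r\Big)dr+\int_\eta^{\eta\frac{1-\nu}{1-p}}\Big(\frac{\eta(1-\nu)}r-(1-p)\Big)dr\\&=\eta\,\mathrm{kl}(\nu,p).\end{aligned}$$

By (D.1), this equals $\sup_{\theta>0}\theta\big(\eta v(\theta)-\Lambda(\eta)-y\big)$, which is at most $J^*(y)$. ∎

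**Lemma 3 (Shape of $J$).** *The function $J$ has a unique maximizer $\theta^\star$, and it is increasing and concave on $(0,\theta^\star]$.*

*Proof.* The derivative of $\theta v(\theta)$ is $w\triangleq pe^{-\theta}/(1-p+pe^{-\theta})$, which decreases from $p$ to $0$. Hence $v=v(\theta)$ also decreases from $p$ to $0$, and $w<v<p$.

The function $J$ is smooth and positive on the interval where $v>q$. It tends to zero at both ends of this interval and vanishes beyond it. On this interval, put $\eta=\log\frac{v(1-q)}{q(1-v)}>0$, so that $\Lambda(\eta)=\log\frac{1-q}{1-v}$. Differentiation gives

$$J'=\eta w-\Lambda(\eta),\qquad J''=\frac{(v-w)^2}{\theta v(1-v)}-\eta w(1-w).$$

Suppose that $J'\ge0$. Then $\eta w\ge\Lambda(\eta)\ge\eta q$, so $w\ge q$ and

$$\eta w\ge\log\frac{1-w}{1-v}\ge\frac{v-w}{1-w}.$$

We also have

$$\theta(1-v)=\log\frac pw>\log\frac vw\ge\frac{v-w}v.$$

Multiplying these two inequalities shows that $J''<0$. Thus $J'$ crosses zero exactly once, and $J$ is concave up to that point. ∎

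Let $\kappa=M/\log S$. The function $\mathcal E_{p,q}$ is continuous, non-decreasing and linear near zero, and it tends to $\mathrm{kl}(p,q)$. By passing to subsequences, we may assume that $\kappa\to\kappa_\infty\in[0,\infty]$. The case $\kappa_\infty=\infty$ follows from Theorem 3, so assume that $\kappa_\infty<\infty$. Then $\mathcal E_{p,q}(\kappa)=\Theta(\kappa)$.

*Achievability.* Take $\boldsymbol z=\boldsymbol h$, $\theta=\min\{\theta^\star,1/\kappa_\infty\}$ and $v=v(\theta)$. Let $\eta$ attain the first supremum in (D.1), and put $u=\Lambda(\eta)/\eta$. Then (5) holds with equality and $\eta(v-u)=I(\theta)>0$. Inequality (10) gives the lower bound in (16).

*Converse.* Choose $y=0$ if $\kappa\le1/\theta^\star$, and $y=J'(1/\kappa)$ otherwise. By Lemma 3, the supremum defining $J^*(y)$ is attained at $\theta^\star$ in the first case and at $1/\kappa$ in the second. In both cases,

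$$y+\kappa J^*(y)=\mathcal E_{p,q}(\kappa).$$

Apply (B.2) with $t_0=\log S$, so that $A=(1-o(1))\log S$. Since $F_{i-1}-F_i\le y+\sum_m(g_m-y)_+$, Lemma 2 gives

$$\frac{\mathsf E(S,M)}S\le y+\frac MA\Big(J^*(y)+\frac C{\log S}\Big)+\frac1A\log\frac1{1-\varepsilon}=(1+o(1))\,\mathcal E_{p,q}(\kappa)+o(\kappa),$$

where the last step uses $M\to\infty$. This proves (16). ∎
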